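# Computational Limits of Graph-Aware Allocation in Coded Graph Analytics under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded graph analytics on $K$ servers attains communication load $\frac pR(1-\frac RK)$ at computation load $R$, where $p$ is the edge density, using an allocation that ignores the edges. Prakash, Reisizadeh, Pedarsani and Avestimehr proposed improving on this by inspecting the graph first. We study what polynomial-time inspection can gain in the worst case, for regular graphs, fixed $K$ and independent intermediate values. Our lower bounds assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. First, no polynomial-time allocation improves the trade-off by a fixed factor at any $R\le K/2$, whatever code is used in the Shuffle. This holds even on graphs that need no communication at computation load $O(\log^2K)$. Second, suppose that at some constant, evenly shared computation load $r>1$, a fraction $c$ of the servers can do without messages. A scheme based on semidefinite programming then gains a constant factor at $R=K^\alpha$, for every $\alpha\in(1-1/r,1)$ and large $K$. For every $\alpha<1-1/r$ and sufficiently small $c$, no polynomial-time scheme does so.

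## I. Introduction

Distributed graph processing systems spend much of their time exchanging values along edges whose endpoints are on different servers. One remedy is to partition the graph so that most values are produced where they are needed. Another is to Map each vertex at several servers and send coded multicasts.

Prakash et al. [1] developed the second remedy. Their allocation depends only on vertex IDs. With $K$ servers and computation load $R$, it asymptotically attains the normalized communication load

$$L_{\mathsf{ER}}(R)=\frac pR\Big(1-\frac RK\Big) \tag{1}$$

on Erdős–Rényi graphs of density $p$, and they prove this optimal among allocations that ignore the edges. They observe that finding the best allocation for a given graph is NP-hard at $R=1$. They close by proposing coded schemes that inspect the graph before allocating it.

Exact NP-hardness leaves room for large gains. An efficient algorithm might beat (1) whenever the optimum is far below it. We show that, under the Small-Set Expansion Hypothesis (SSEH), this is false. It is NP-hard to distinguish regular graphs that need *no communication* at computation load $O(\log^2K)$ from regular graphs on which (1) is nearly optimal for *every* $R\le K/2$. The scheme of [1] is therefore nearly optimal in the worst case among efficient schemes, even on graphs with very strong locality.

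We then determine when locality becomes usable. Suppose that a regular graph has an allocation with constant, evenly shared load $r>1$ in which a fraction $c$ of the servers need no messages. For large $K$ and $R=K^\alpha$ with $1-1/r<\alpha<1$, a randomized polynomial-time scheme attains about

$$\big(1-c\,[1-r(1-\alpha)]\big)\,L_{\mathsf{ER}}(R).$$

Under SSEH, the exponent $1-1/r$ is the smallest that works for all $c>0$. For example, locality that exists at load $2$ can be exploited efficiently in the worst case only from about load $\sqrt K$.

**Related Work.** The trade-off (1) extends that of Li et al. [2]. Krishnan et al. [3] generalized the converse of [2] to arbitrary data exchange, and we use their bound. Heterogeneous coded computing has been studied with prescribed assignments [4] and nonuniform file popularity [5]. For choosing the allocation of a given graph in the model of [1], we know of no hardness result beyond the observation in [1].

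Uncoded relatives of the problem include fanout minimization [6], balanced hypergraph partitioning [7] and partitioning with replication [8]. Inapproximability results such as [7] compare an algorithm with the optimum. Our bounds show that it cannot even beat a scheme that ignores the graph, a property analogous to approximation resistance [9].

SSEH is due to Raghavendra and Steurer [10]. It yields hardness for edge expansion [11] and vertex expansion [12], [13]. The closest result is that of Raghavendra, Steurer and Tulsiani [11, Theorem 3.5]. It separates graphs having a $K$-partition that cuts about an $\epsilon$ fraction of the edges from graphs that expand like Gaussian noise of correlation $1-\epsilon/2$. We need every edge to be covered in the first case, and a correlation that can be close to zero in the second.

From [11] we take the use of permuted tuples of vertices with most entries erased. We combine it with unequal erasure rates at the two ends of an edge, a first-hit rule as in min-wise hashing [14], and Mossel's Gaussian bound [15]. Our algorithm uses Gaussian threshold rounding [16] and spreading constraints as in [17]. Two unequal thresholds also appear in near-neighbor search [18].

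**Notation.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$. In a regular graph, $\mu(X)$ is the fraction of vertices in $X$, and $\mathcal N(X)$ is the set of their neighbors. The probability that a uniform oriented edge goes from $X$ to $Y$ is $e(X,Y)$. Norms of functions on vertices refer to $\mu$. The standard Gaussian tail is $Q$. For standard Gaussians $g,g'$ of correlation $\rho$, put

$$\Gamma_\rho(x,y)=\mathbb P[g\ge Q^{-1}(x),\ g'\ge Q^{-1}(y)].$$

This function is nondecreasing and $1$-Lipschitz in each argument.

## II. Problem Setting

### A. Computation Model

Let $G=(\mathcal V,\mathcal E)$ be a simple $d$-regular graph on $n$ vertices, with $d\ge1$ and $p=d/n$. We regard $\mathcal E$ as a set of $dn$ oriented edges. Mapping vertex $j$ produces a $T$-bit value $v_{i,j}$ for each neighbor $i$. Reducing $i$ requires $v_{i,j}$ for all its neighbors $j$. As in the converse of [1], the values are independent and uniform, and each must be recovered.

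### B. Distributed Implementation

There are $K\ge2$ servers, where $K$ is fixed and divides $n$. We assume that $K!$ divides $T$. An allocation $A$ consists of Map sets $\mathcal M_1,\dots,\mathcal M_K$ that cover $\mathcal V$, and Reduce sets $\mathcal R_1,\dots,\mathcal R_K$ that partition $\mathcal V$ equally. It has *computation load* at most $R$ if $\sum_k|\mathcal M_k|\le Rn$. It has *balanced load* at most $R$ if every $|\mathcal M_k|\le Rn/K$. Our constructions are balanced, and our lower bounds do not require balance.

In the Shuffle, each server multicasts a function of the values it has Mapped. Let $L_A(G)$ be the least total number of bits, divided by $n^2T$, that lets every server recover its required values. Let $L_G^*(R)$ be the minimum of $L_A(G)$ over allocations of computation load at most $R$.

Let $s_j$ be the number of servers that Map $j$. Let $\chi_j$ be the fraction of neighbors of $j$ that are Reduced at a server which does not Map $j$. By [3, Theorem 1], the length of any Shuffle is at least the sum, over all demanded bits, of one over the number of servers holding that bit. This gives the following bound.

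**Lemma 1** ([3]). Every allocation satisfies

$$L_A(G)\ \ge\ \Lambda(A):=\frac pn\sum_{j\in\mathcal V}\frac{\chi_j}{s_j}.$$

### C. Problem Formulation

**Definition 1** (Locality). Server $k$ is *self-sufficient* if $\mathcal N(\mathcal R_k)\subseteq\mathcal M_k$. A graph is *$(r,c)$-local* if some allocation of balanced load at most $r$ has at least $cK$ self-sufficient servers.

In particular, an $(r,1)$-local graph has $L_G^*(r)=0$.

*Problem:* Given an $(r,c)$-local regular graph and a permitted computation load $R$, find in polynomial time an allocation whose communication load is appreciably below (1).

In the problem $\mathrm{SSE}(\eta,\delta)$, the input is a regular multigraph $H$ on a set $W$, where $\delta|W|\ge2$ is an integer. The task is to distinguish two cases:

- *Yes:* some $S\subseteq W$ with $\mu(S)=\delta$ has $e(S,W\setminus S)\le\eta\delta$.
- *No:* every $S\subseteq W$ with $\mu(S)=\delta$ has $e(S,S)\le\eta\delta$.

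SSEH [10] asserts that for every $\eta>0$ this is NP-hard for some $\delta\in(0,\eta]$. Requiring $\delta\le\eta$ loses nothing, since otherwise a random set shows that there are no large No instances. A decision problem is *SSE-hard* if, for some $\eta>0$ and every $\delta\le\eta$, $\mathrm{SSE}(\eta,\delta)$ reduces to it in deterministic polynomial time.

## III. Main Results

With randomized placement, the scheme of [1] attains $L_{\mathsf{ER}}(R)+o(p)$ on every regular graph, for integer $R$ (Lemma 2). Our first result shows that this is hard to improve.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Fix $K\ge2$ and $\epsilon\in(0,\frac12]$, and let $r=C_0\epsilon^{-2}\ln K\,\ln(K/\epsilon)$. For regular graphs of degree at most $(K/\epsilon)^{C_0}$, it is SSE-hard to distinguish these cases:

- *Yes:* $G$ is $(r,1)$-local, so $L_G^*(r)=0$.
- *No:* for every $R\in[1,K]$,

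$$L_G^*(R)\ge\frac pR\Big(1-\frac RK-\epsilon\Big). \tag{2}$$

**Remark 1.** For $R\le K/2$, the right side of (2) is at least $(1-2\epsilon)L_{\mathsf{ER}}(R)$. In the No case we prove the bound for $\Lambda(A)$, which is easy to compute. Any allocation that admits a Shuffle below the bound therefore certifies that the No case fails. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds such an allocation with constant probability on all $(r,1)$-local regular graphs. Only the allocation has to be efficient here: the Shuffle may be nonlinear and arbitrarily expensive to design. The same reasoning applies to Theorem 3.

Our second result is an unconditional achievability bound.

**Theorem 2.** For every $\epsilon>0$ there is $C=C(\epsilon)$ with the following property. Fix $K\ge2$, $r\ge1$, $c\in(0,1]$ and $R\in[K]$. Given an $(r,c)$-local regular graph with $n$ sufficiently large, a randomized polynomial-time algorithm finds an allocation of balanced load at most $R$, and an XOR Shuffle of load $L$, such that

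$$\mathbb E[L]\le\frac pR\left[1-c\Big(1-r\,\frac{\ln(K/R)+C}{\ln K}\Big)_++\epsilon\right]. \tag{3}$$

**Remark 2.** Take $c=1$, $r=o(\log K)$ and $R=\lfloor K/2\rfloor$. For large $K$, (3) gives an arbitrarily small fraction of $L_{\mathsf{ER}}(R)$. Under the assumptions of Remark 1, the load $O(\log^2K)$ in Theorem 1 therefore cannot be replaced by $o(\log K)$ when $\epsilon<1/2$.

For constant $r$, the bound (3) starts to improve on (1) near $R=K^{1-1/r}$. The third result supplies the converse. Put $\ell(c)=\frac1c\ln\frac1{1-c}$, which tends to $1$ as $c\to0$.

**Theorem 3.** Fix $r>1$, $c\in(0,1)$, $\epsilon>0$ and $0<\alpha<1-\ell(c)/r$. For every sufficiently large $K$, it is SSE-hard to distinguish these cases for regular graphs:

- *Yes:* $G$ is $(r,c)$-local.
- *No:* $L_G^*(R)\ge(1-\epsilon)\,p/R$ for every $R\in[1,K^\alpha]$.

**Corollary 1.** Fix $r>1$ and $\alpha\in(0,1)$, and let $R=\lfloor K^\alpha\rfloor$. Consider the following assertion:

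> For every $c\in(0,1]$ there is $\kappa<1$ such that, for all large $K$, a randomized polynomial-time allocation of computation load at most $R$ attains expected communication load at most $\kappa L_{\mathsf{ER}}(R)$ on all large $(r,c)$-local regular graphs.

The assertion is true if $\alpha>1-1/r$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is false if $\alpha<1-1/r$.

*Proof.* As $K\to\infty$, we have $R/K\to0$ and $(\ln(K/R)+C)/\ln K\to1-\alpha$. The first claim follows from Theorem 2 with small $\epsilon$. For the second, choose $c$ with $\alpha<1-\ell(c)/r$ and apply Theorem 3 with $\epsilon<1-\kappa$. By Markov's inequality the algorithm would go below $(1-\epsilon)p/R$ with constant probability, contrary to Remark 1. ∎

## IV. Proposed Scheme and Proof of Theorem 2

The scheme spends a small part of the computation load on making values local. It spends the rest on coded delivery of the remaining values. We describe the delivery first.

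### A. Coded Shuffle

**Lemma 2.** Let $\mathcal R_1,\dots,\mathcal R_K$ be Reduce sets, and let $B_k\subseteq\mathcal V$ satisfy $\mu(B_k)\le r_1/K$ and $e(\mathcal R_k,\mathcal V\setminus B_k)\le\kappa/K$ for every $k$. For each $s\in[K]$, one can construct in randomized polynomial time an allocation of balanced load at most $r_1+s$, and an XOR Shuffle with

$$\mathbb E[L]\le\kappa\,\frac ps\Big(1-\frac sK\Big)+O_K(p/\sqrt n).$$

*Proof.* Identify the servers with $\mathbb Z_K$ and split $\mathcal V$ into groups of $K$ vertices. For each group independently, choose a uniform $s$-subset of $\mathbb Z_K$ and give its $K$ translates to the vertices of the group. Let $S_j$ be the set given to $j$, and put $\mathcal M_k=B_k\cup\{j:k\in S_j\}$. The second set has exactly $sn/K$ elements.

For $k\notin S$, let $z_{k,S}$ count the edges $(i,j)$ with $i\in\mathcal R_k$, $j\notin B_k$ and $S_j=S$. Its mean is at most $\kappa dn/(K\binom Ks)$, and its variance is at most $Knd^2$. The maximum $z$ of these counts therefore satisfies

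$$\mathbb E[z]\le\frac{\kappa dn}{K\binom Ks}+O_K(d\sqrt n).$$

Now use the Shuffle of [1], [2]. Let $\mathcal S$ be a set of $s+1$ servers. For $k\in\mathcal S$, concatenate the values counted by $z_{k,\mathcal S\setminus\{k\}}$, pad them to $zT$ bits, and assign one of $s$ equal segments to each other member of $\mathcal S$. Each member multicasts the XOR of its assigned segments. Each receiver knows all summands except its own. The total load is $\binom K{s+1}\frac{s+1}{s}\frac z{n^2}$, which gives the claim. ∎

With $B_k=\emptyset$ and $\kappa=1$, this attains (1) with an allocation that ignores the edges.

**Remark 3.** On an $(r,c)$-local graph, list the Reducers of the self-sufficient servers, server by server. Cut the list into $K$ nearly equal intervals and give one to each server. Each interval meets at most two of the original Reduce sets, so Lemma 2 applies with $r_1=2r$ and $\kappa=1-c+o(1)$. A saving close to the fraction $c$ thus exists as soon as $r\ll R\ll K$. The obstacle in Theorem 3 is the cost of finding it.

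### B. Subgraph and Reduce Allocation

It suffices to prove (3) with $O(\epsilon)$ in place of $\epsilon$, where $1/\epsilon\ge10$ is an integer. By increasing $c$, we may assume that $cK$ is an integer. Put

$$\Theta=r\,\frac{\ln(K/R)+C}{\ln K}.$$

If $\Theta\ge1$, Lemma 2 with $B_k=\emptyset$ and $s=R$ proves (3). Assume from now on that $\Theta<1$, which implies $K\ge R>e^C$.

**Relaxation.** Find vectors $\mathbf z_i,\mathbf y_j$, for $i,j\in\mathcal V$, such that

$$\|\mathbf z_i\|^2\le1,\qquad\sum_i\|\mathbf z_i\|^2=cn,\qquad\sum_j\|\mathbf y_j\|^2\le crn, \tag{4}$$

$$\langle\mathbf z_i,\mathbf y_j\rangle=\|\mathbf z_i\|^2\quad\text{for }(i,j)\in\mathcal E, \tag{5}$$

$$\langle\mathbf z_i,\mathbf z_{i'}\rangle\ge0,\qquad\sum_{i'}\langle\mathbf z_i,\mathbf z_{i'}\rangle\le n/K. \tag{6}$$

This semidefinite program is feasible. Give orthonormal vectors $\mathbf e_k$ to $cK$ self-sufficient servers. Put $\mathbf z_i=\mathbf e_k$ on their Reduce sets and $\mathbf z_i=0$ elsewhere. Let $\mathbf y_j$ be the sum of those $\mathbf e_k$ with $j\in\mathcal M_k$. As usual we treat the solution as exact; additive accuracy $n^{-2}$ changes the normalized estimates below by $o(1)$.

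**Rounding.** A bar denotes normalization to unit length. Put

$$U=\{i:\|\mathbf z_i\|^2\ge\epsilon\},\qquad a=Q^{-1}(1/K),\qquad b=Q^{-1}(\epsilon^6R/K).$$

For a standard Gaussian vector $\mathbf g$, define

$$X=\{i\in U:\langle\mathbf g,\bar{\mathbf z}_i\rangle\ge a\},\qquad Y=\{j:\mathbf y_j\ne0,\ \langle\mathbf g,\bar{\mathbf y}_j\rangle\ge b\}.$$

Call $Y$ *large* if $\mu(Y)>\epsilon^3R/K$. Put $Y'=\emptyset$ if $Y$ is large, and $Y'=Y$ otherwise. Draw $K/\epsilon$ independent copies $(X_l,Y_l')$, and let $X_l'=X_l\setminus\bigcup_{l'<l}X_{l'}$. An edge is *served* if it lies in some $X_l'\times Y_l'$. Let $\varphi$ be the fraction of served edges.

**Packing.** Cut each $X_l'$ into packets of $\lfloor\epsilon^2n/K\rfloor$ vertices. The remainders contain at most $\epsilon n$ vertices in total. For large $n$ there are at most $K/\epsilon^2$ packets, and we add empty ones to reach this number.

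Sort the packets by the number of served edges that start in them, and deal them cyclically to the servers. The totals of two servers then differ by at most the largest count in one packet, which is at most $\epsilon^2dn/K$. Complete the Reduce sets to size $n/K$ with the unused vertices. Let $B_k$ be the union of the sets $Y_l'$ belonging to the $\epsilon^{-2}$ packets of server $k$. Then

$$\mu(B_k)\le\frac{\epsilon R}K,\qquad e(\mathcal R_k,\mathcal V\setminus B_k)\le\frac{1-\varphi+2\epsilon}K. \tag{7}$$

Finally, apply Lemma 2 with $s=\lfloor(1-\epsilon)R\rfloor$. The balanced load is at most $R$.

### C. Proof of Theorem 2

Put $\rho=(b+\sqrt{2\ln(1/\epsilon)})/a$. Call an edge $(i,j)$ *good* if $i\in U$ and $\|\mathbf z_i\|\ge\rho\|\mathbf y_j\|$. Every edge satisfies

$$\|\mathbf z_i\|^2\le\mathbf 1\{(i,j)\text{ is good}\}+\epsilon+\rho^2\|\mathbf y_j\|^2.$$

Average over the edges. By regularity and (4), at least a fraction $c(1-r\rho^2)-\epsilon$ of them are good.

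For a good edge, (5) gives $\langle\bar{\mathbf z}_i,\bar{\mathbf y}_j\rangle\ge\rho$. Given any value of $\langle\mathbf g,\bar{\mathbf z}_i\rangle$ that is at least $a$, the variable $\langle\mathbf g,\bar{\mathbf y}_j\rangle$ is Gaussian with mean at least $\rho a$ and variance at most $1$. Hence

$$\mathbb P[j\notin Y\mid i\in X]\le\epsilon. \tag{8}$$

A Gaussian pair of correlation $\theta\ge0$ has maximal correlation $\theta$. For $i,i'\in U$, this gives

$$\mathbb P[i,i'\in X]\le K^{-2}+K^{-1}\langle\bar{\mathbf z}_i,\bar{\mathbf z}_{i'}\rangle.$$

By (6), $\mathbb E|X|^2\le2\epsilon^{-1}(n/K)^2$. By Markov's inequality, $Y$ is large with probability at most $\epsilon^3$. The Cauchy–Schwarz inequality now yields

$$\frac1n\sum_{i\in U}\mathbb P[Y\text{ large}\mid i\in X]=\frac Kn\,\mathbb E\big[|X|\,\mathbf 1\{Y\text{ large}\}\big]\le2\epsilon. \tag{9}$$

An edge $(i,j)$ with $i\in U$ is served with probability

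$$\big(1-(1-1/K)^{K/\epsilon}\big)\,\mathbb P[j\in Y'\mid i\in X]\ \ge\ \mathbb P[j\in Y'\mid i\in X]-\epsilon.$$

Summing over good edges and using (8) and (9), we obtain $\mathbb E[\varphi]\ge c(1-r\rho^2)-5\epsilon$.

Choose $C\ge(6+1/\epsilon)\ln(1/\epsilon)$ so large that $K\ge R>e^C$ implies $a^2\ge2(1-\epsilon)\ln K$ and $s\ge(1-2\epsilon)R$. We have $b^2\le2\ln(K/R)+12\ln(1/\epsilon)$. The inequality $(x+y)^2\le(1+\epsilon)(x^2+y^2/\epsilon)$ then gives

$$r\rho^2\le\frac{1+\epsilon}{1-\epsilon}\,\Theta\le\Theta+3\epsilon.$$

Thus $\mathbb E[\varphi]\ge c(1-\Theta)-8\epsilon$. By (7) and Lemma 2, $\mathbb E[L]\le\frac pR(1-c(1-\Theta)+O(\epsilon))$ for large $n$. ∎

## V. Converse: Proofs of Theorems 1 and 3

Both theorems follow from one reduction, which is proved in Section VI.

**Proposition 1.** Fix $K\ge2$, $K'\in[K]$, a rational $h>1$ and $\gamma\in(0,\frac12]$. Put $c'=K'/K$ and $\rho=1/\sqrt h$. There is a degree $d\le\gamma^{-O(1)}$, with an absolute exponent, for which it is SSE-hard to distinguish the following cases for simple $d$-regular graphs with $K\mid n$:

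- *Yes:* $G$ is $(r',c')$-local, where $r'=h\ell(c')+\gamma$ if $c'<1$, and $r'=h\ln d+2$ if $c'=1$.
- *No:* for all $X,Y\subseteq\mathcal V$,

$$e(X,Y)\le\Gamma_\rho(\mu(X),\mu(Y))+\gamma. \tag{10}$$

In this section $g,g'$ are standard Gaussians of correlation $\rho$, and $a=Q^{-1}(1/K)$.

### A. Proof of Theorem 1

Take $K'=K$, $h=\lceil64\epsilon^{-2}\ln K\rceil$ and $\gamma=\epsilon/(4K)$. The Yes case and the degree bound are immediate.

For the No case, Jensen's inequality and $\mathbb E\,e^{g^2/4}=\sqrt2$ give $\mathbb E[g^2\mid g\ge a]\le4\ln(\sqrt2K)$. By convexity, the relative entropy of the law of $g'$ given $g\ge a$, with respect to $N(0,1)$, is at most

$$\tfrac12\big(\rho^2\,\mathbb E[g^2\mid g\ge a]-\rho^2-\ln(1-\rho^2)\big)\le4\rho^2\ln K.$$

By Pinsker's inequality, the two laws are within $\epsilon/4$ in total variation. Hence $K\Gamma_\rho(1/K,y)\le y+\epsilon/4$ for every $y$.

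Fix an allocation of computation load at most $R$. By (10), $Ke(\mathcal R_k,Y)\le\mu(Y)+\epsilon/2$ for all $Y$. So the endpoint $j$ of a uniform edge $(i,j)$ with $i\in\mathcal R_k$ is within $\epsilon/2$ of uniform in total variation. Apply this to the function

$$j\mapsto\mathbf 1\{j\notin\mathcal M_k\}\min(1/s_j,\,2/R),$$

which takes values in $[0,2/R]$. Averaging over $k$ gives

$$\frac{\Lambda(A)}p\ge\frac1n\sum_j\Big(1-\frac{s_j}K\Big)\min\Big(\frac1{s_j},\frac2R\Big)-\frac\epsilon R.$$

For $1\le s\le K$ we have

$$\Big(1-\frac sK\Big)\min\Big(\frac1s,\frac2R\Big)\ge\frac2R-\frac s{R^2}-\frac1K.$$

When $s\ge R/2$, this is the tangent bound for $1/s$ at $R$. When $s<R/2$, the left side is at least $2/R-1/K$. The mean of the $s_j$ is at most $R$, so $\Lambda(A)/p\ge1/R-1/K-\epsilon/R$. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 3

Choose a rational $h$ with $1/(1-\alpha)<h<r/\ell(c)$. Take $K'=\lceil cK\rceil$ and $\gamma=K^{-2}$. For large $K$ we have $K'<K$ and $h\ell(K'/K)+\gamma\le r$, which gives the Yes case.

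In the No case, fix an allocation of computation load at most $R\le K^\alpha$. At most $K/\ln K$ servers have $\mu(\mathcal M_k)>K^{\alpha-1}\ln K$. With $b=Q^{-1}(K^{\alpha-1}\ln K)$, inequality (10) gives

$$1-\frac1n\sum_j\chi_j=\sum_ke(\mathcal R_k,\mathcal M_k)\le\frac1{\ln K}+\mathbb P[g'\ge b\mid g\ge a]+\frac1K.$$

Splitting according to whether $g\ge a+1$ shows that

$$\mathbb P[g'\ge b\mid g\ge a]\le e^{-a}+Q\Big(\frac{b-\rho(a+1)}{\sqrt{1-\rho^2}}\Big).$$

This tends to zero as $K\to\infty$, because $a\sim\sqrt{2\ln K}$, $b\sim\sqrt{2(1-\alpha)\ln K}$ and $\rho^2<1-\alpha$. So the mean of the $\chi_j$ tends to $1$, uniformly over allocations. By Cauchy–Schwarz,

$$\Big(\frac1n\sum_j\chi_j\Big)^2\le\frac{\Lambda(A)}p\cdot\frac1n\sum_j\chi_js_j\le\frac{R\,\Lambda(A)}p.$$

Hence $L_A(G)\ge\Lambda(A)\ge(1-\epsilon)p/R$ for large $K$. ∎

## VI. The Reduction: Proof of Proposition 1

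We first construct a weighted graph, meaning a symmetric distribution $\mathsf P$ on $\Omega\times\Omega$ with marginal $\nu$. Its probabilities are multiples of $1/D$, where $D$ and $|\Omega|$ are polynomial in the input size.

**Lemma 3.** Fix $K'\ge1$, a rational $h>1$, $\lambda>0$ and $\gamma,\zeta\in(0,1)$, and put $\rho=1/\sqrt h$. There is $\eta>0$ such that, for every $\delta\le\eta$, an instance $H$ of $\mathrm{SSE}(\eta,\delta)$ can be turned in polynomial time into a weighted graph with these properties.

(i) If $H$ is a Yes instance, there are disjoint sets $X_1,\dots,X_{K'}\subseteq\Omega$ and sets $Y_1,\dots,Y_{K'}\subseteq\Omega$ with

$$\nu(X_k)\ge\frac{1-e^{-\lambda}}{K'}-\zeta,\qquad\nu(Y_k)\le\frac{h\lambda}{K'}+\zeta,\qquad\mathsf P\big(X_k\times(\Omega\setminus Y_k)\big)\le\zeta.$$

(ii) If $H$ is a No instance, then all $F,F':\Omega\to[0,1]$ satisfy

$$\mathbb E_{\mathsf P}[F(\omega)F'(\omega')]\le\Gamma_\rho(\mathbb E_\nu F,\mathbb E_\nu F')+\gamma.$$

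The next three subsections prove this lemma.

### A. Construction

Fix a rational $\sigma>0$ with $h\sigma\le\gamma^2/9$. Let $J$ be a large multiple of $K'$, and put

$$\beta=\lambda/J,\qquad m=\lceil\beta/(\sigma\delta)\rceil,\qquad t=\lceil\beta m\rceil.$$

We choose $J$ after $\sigma$, and $\eta$ last. None of these three depends on $\delta$.

Let $\overline W=W\cup\{\bot\}$. Let $\nu_s$ be the law of a letter that is uniform in $W$ with probability $s$ and equals $\bot$ otherwise. A *link* is a random pair of words $(u,w)$, each in $\overline W^{\,m+t}$, generated as follows.

1. For each slot $i\in[m]$ independently, draw a uniform $\xi_i\in W$. Independently draw bits $(x_i,y_i)$ equal to $(1,1)$, $(0,1)$ or $(0,0)$, with probabilities $\sigma$, $(h-1)\sigma$ and $1-h\sigma$.
2. Let $u_i$ be a random neighbor of $\xi_i$ in $H$ if $x_i=1$, and $\bot$ otherwise. Define $w_i$ from $y_i$ in the same way, with an independent neighbor.
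3. Append $t$ independent letters of law $\nu_\sigma$ to $u$, and $t$ independent letters of law $\nu_{h\sigma}$ to $w$.
4. Permute the two words uniformly and independently.

An element of $\Omega$ consists of $J$ *Reduce words* and $J$ *Map words*. To draw $(\omega,\omega')\sim\mathsf P$, generate $2J$ independent links. For each $j\in[J]$, one link $(u,w)$ supplies Reduce word $j$ of $\omega$ and Map word $j$ of $\omega'$. Another supplies Reduce word $j$ of $\omega'$ and Map word $j$ of $\omega$.

The distribution is symmetric. Under $\nu$ all letters are independent, with law $\nu_\sigma$ in Reduce words and $\nu_{h\sigma}$ in Map words. The number of random choices does not depend on $H$, so $|\Omega|$ and $D$ are polynomial.

### B. Completeness

Let $S$ witness the Yes case. A word is *hit* if it has a letter in $S$. Let $X_k$ consist of those $\omega$ whose first hit Reduce word exists and has index congruent to $k$ modulo $K'$. Let $Y_k$ consist of those $\omega$ with some hit Map word of index congruent to $k$.

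A Reduce word is hit with probability $\pi=1-(1-\sigma\delta)^{m+t}$. Since $\nu(X_k)=(1-\pi)^{k-1}\nu(X_1)$, and by a union bound for $Y_k$,

$$\nu(X_k)\ge(1-\pi)^{K'}\,\frac{1-(1-\pi)^J}{K'},\qquad\nu(Y_k)\le\frac J{K'}(m+t)h\sigma\delta.$$

Suppose that $\omega\in X_k$ and $\omega'\notin Y_k$. Then in one of $J$ links, $u$ is hit and $w$ is not. Either an appended letter of $u$ lies in $S$, or some slot has $u_i\in S$ and $w_i\notin S$. In the latter case $x_i=y_i=1$, and one step of the stationary walk $u_i,\xi_i,w_i$ leaves $S$. Therefore

$$\mathsf P\big(X_k\times(\Omega\setminus Y_k)\big)\le J(t\sigma\delta+2m\sigma\eta\delta).$$

As $\eta\to0$ with $\delta\le\eta$, the three bounds tend to

$$e^{-K'\beta(1+\beta)}\,\frac{1-e^{-\lambda(1+\beta)}}{K'},\qquad\frac{h\lambda(1+\beta)}{K'},\qquad\lambda\beta.$$

Taking $J$ large and then $\eta$ small proves (i).

### C. Soundness

We use two tools. For a function of independent coordinates, write $\mathrm{Inf}_i(f)=\mathbb E[\mathrm{Var}(f\mid\text{all coordinates except }i)]$.

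**Proposition 2** (Mossel [15, Theorem 1.14], for two functions). For $\rho\in[0,1)$ and $\pi_0,\epsilon_0>0$, there is $\tau>0$ such that the following holds for every $N$. Let $(b_i,b_i')$, $i\in[N]$, be independent pairs of finitely valued variables. Suppose that each pair has maximal correlation at most $\rho$, and that each outcome in its support has probability at least $\pi_0$. If $f,f'$ take values in $[0,1]$ and all their influences are at most $\tau$, then

$$\mathbb E[f(b)f'(b')]\le\Gamma_\rho(\mathbb Ef,\mathbb Ef')+\epsilon_0.$$

In the next lemma, $H$ also denotes the random walk operator. The proof is in Appendix A.

**Lemma 4.** For all $M,\epsilon_1>0$, the following holds when $\eta$ is sufficiently small, for every $\delta$. If $H$ is a No instance of $\mathrm{SSE}(\eta,\delta)$ and $\phi:W\to[-1,1]$ has $\|\phi\|_2^2\le M\delta$, then $\|H\phi\|_4^4\le\epsilon_1\delta$.

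We now prove (ii). Average $F$ and $F'$ over permutations within each word. This changes none of the expectations in (ii), and lets us omit step 4.

Number the $N=2Jm$ slots of all links by $i\in[N]$. Let $b_i$ be the bit of slot $i$ used by $\omega$, and $b_i'$ the bit used by $\omega'$. Their squared correlation is

$$\frac{1-h\sigma}{h(1-\sigma)}\le\frac1h=\rho^2.$$

For bits, the maximal correlation is the absolute value of the correlation. Let $\tau$ be given by Proposition 2 with $\epsilon_0=\gamma/3$. It depends only on $h,\sigma,\gamma$.

Put $Z_i=\xi_i$ if $b_i=1$, and $Z_i=\bot$ otherwise. The $Z_i$ are independent with laws $\nu_{\sigma_i}$, where $\sigma_i\in\{\sigma,h\sigma\}$. Let $F_1:\overline W^N\to[0,1]$ be $F$ averaged over all appended letters. Extend the walk $H$ to $\overline W$ by fixing $\bot$, and put

$$F_2=H^{\otimes N}F_1,\qquad f_\xi(b)=F_2(Z).$$

Define $f'_\xi(b')$ from $F'$ in the same way. Given $\xi,b,b'$, the elements $\omega$ and $\omega'$ are independent, so

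$$\mathbb E_{\mathsf P}[F(\omega)F'(\omega')]=\mathbb E_\xi\,\mathbb E_{b,b'}[f_\xi(b)f'_\xi(b')]. \tag{11}$$

**Claim 1.** $\mathbb E_\xi\,|\mathbb E_bf_\xi-\mathbb E_\nu F|\le\gamma/6$.

*Proof.* For $\psi:\overline W\to\mathbb R$,

$$\mathbb E[\psi(Z_i)\mid\xi_i]=\sigma_i\psi(\xi_i)+(1-\sigma_i)\psi(\bot).$$

Its variance is at most $\sigma_i\mathrm{Var}\,\psi(Z_i)$. So this conditional expectation fixes constants and has norm at most $\sqrt{h\sigma}$ on functions of mean zero. The same holds for the tensor product over $i$. Hence $\mathbb E_bf_\xi=\mathbb E[F_2(Z)\mid\xi]$ has variance at most $h\sigma/4\le\gamma^2/36$. Its mean is $\mathbb E_\nu F$. ∎

**Claim 2.** For sufficiently small $\eta$, we have $\mathbb P_\xi[\max_i\mathrm{Inf}_i(f_\xi)>\tau]\le\gamma/6$.

*Proof.* Fix a slot $i$ and write its coordinate first. For $z\in\overline W^{N-1}$, define

$$\phi_z(v)=F_1(v,z)-F_1(\bot,z),\qquad v\in W.$$

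Fix $z$ and average $F$ over the appended letters of the words that do not contain slot $i$. What remains is a symmetric $[0,1]$-valued function of $t+1$ letters: the letter in slot $i$ and the $t$ appended letters of its word. Give these letters independent laws $\nu_{\sigma_i}$.

The centered conditional expectations given single letters are projections onto orthogonal subspaces, and by symmetry they have equal variances. Each variance is therefore at most $1/(4(t+1))$. The one for slot $i$ is the variance of $F_1(\cdot,z)$, which is at least $\sigma_i(1-\sigma_i)\|\phi_z\|_2^2\ge\frac\sigma2\|\phi_z\|_2^2$. Thus, for every $z$,

$$\|\phi_z\|_2^2\le\frac1{2\sigma t}\le\frac\delta{\beta^2}. \tag{12}$$

Let $\Delta_i=F_2(\xi_i,Z_{-i})-F_2(\bot,Z_{-i})$. Then $\mathrm{Inf}_i(f_\xi)\le\mathbb E_b\Delta_i^2$. Moreover, $\Delta_i$ is an average of the numbers $(H\phi_z)(\xi_i)$, with weights that depend only on $Z_{-i}$. Since $\xi_i$ is independent of $Z_{-i}$, Jensen's inequality gives

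$$\mathbb E_\xi[\mathrm{Inf}_i(f_\xi)^2]\le\mathbb E\Delta_i^4\le\max_z\|H\phi_z\|_4^4.$$

By (12) and Lemma 4 with $M=\beta^{-2}$, this is at most $\epsilon_1\delta$, for any prescribed $\epsilon_1$ once $\eta$ is small. Markov's inequality and a union bound show that the probability in the claim is at most $N\delta\epsilon_1/\tau^2$. Finally, $N\delta\le2\lambda/\sigma+2J$, so $\epsilon_1$ can be chosen independently of $\delta$ to make this at most $\gamma/6$. ∎

Both claims also hold for $F'$. Apply Proposition 2 inside (11) whenever all influences are at most $\tau$, at a cost of $\gamma/3$. The remaining $\xi$ contribute at most $\gamma/3$ by Claim 2. Replacing the conditional means by $\mathbb E_\nu F$ and $\mathbb E_\nu F'$ costs at most $\gamma/3$, by Claim 1 and the Lipschitz property of $\Gamma_\rho$. This proves (ii), and with it Lemma 3. ∎

### D. Self-Sufficient Servers

The sets in Lemma 3 leave a few edges uncovered. These are cheap to repair if the degree is fixed before $\zeta$ is chosen. The following lemma, proved in Appendix B, arranges this.

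**Lemma 5.** For each $\gamma\in(0,\frac12]$ there is $d$, with $2\le d\le\gamma^{-O(1)}$, such that the following holds. From any weighted graph $\mathsf P$ one can construct in polynomial time a simple $d$-regular graph $G$ with $K\mid n$, and a labeling $\mathcal V\to\Omega$, with two properties.

(a) The labels of a uniform oriented edge have law $\mathsf P$.

(b) For all $X,Y\subseteq\mathcal V$, we have $|e(X,Y)-\mathbb E_{\mathsf P}[F_X(\omega)F_Y(\omega')]|\le\gamma$. Here $F_X(\omega)$ is the density of $X$ among the vertices labeled $\omega$.

*Proof of Proposition 1.* Let $d$ be given by Lemma 5 with error $\gamma/2$. Put $\lambda=\ln\frac1{1-c'}$ if $c'<1$, and $\lambda=\ln d$ if $c'=1$. Apply Lemma 3 with error $\gamma/2$ and $\zeta=\gamma/(K(1+2d))$, and then apply Lemma 5. In the No case, (10) follows from (ii) and (b), since $\mathbb E_\nu F_X=\mu(X)$.

In the Yes case, pull the sets $X_k,Y_k$ back to $\mathcal V$. By (a), the three bounds of (i) are preserved. For $k\le K'$, put $\min(|X_k|,n/K)$ vertices of $X_k$ into $\mathcal R_k$. Complete these sets to an equal partition, and let $\mathcal M_k=\mathcal N(\mathcal R_k)$ for $k\le K'$.

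At most $\zeta dn$ neighbors of $X_k$ lie outside $Y_k$. Each vertex added to $\mathcal R_k$ brings at most $d$ more neighbors. Hence

$$K\mu(\mathcal M_k)\le\frac{h\lambda}{c'}+d\Big(1-\frac{1-e^{-\lambda}}{c'}\Big)+K(1+2d)\zeta\le r'.$$

By regularity, these Map sets together cover at least $K'n/K$ vertices. The other servers can therefore cover the rest with at most $n/K$ vertices each. So $G$ is $(r',c')$-local. ∎

## VII. Conclusion and Future Work

Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, efficient inspection of the graph cannot improve the trade-off of [1] by a fixed factor for $R\le K/2$ in the worst case. This holds even for regular graphs that need no communication at load $O(\log^2K)$. When a positive fraction of the servers can be self-sufficient at constant balanced load $r$, the exponent at which efficient improvement becomes possible for every such fraction is $1-1/r$.

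Two gaps remain. The least load that can replace $O(\log^2K)$ in Theorem 1 lies between orders $\log K$ and $\log^2K$. For a fixed fraction $c<1$, the threshold exponent is located only between $1-\ell(c)/r$ and $1-1/r$. Our lower bounds also assume that intermediate values are recovered individually, so schemes that use combiners need a separate analysis.

## Appendix A: Proof of Lemma 4

A set $U\subseteq W$ with $\mu(U)\le M_1\delta$ splits into at most $3M_1+1$ pieces of size at most $\lfloor\delta|W|/2\rfloor$. Any two pieces lie in a common set of measure $\delta$. In the No case, therefore,

$$e(U,U)\le(3M_1+1)^2\eta\delta. \tag{13}$$

For $\theta\in(0,1)$, put $B=\{|H\phi|\ge\theta\}$ and $B'=\{|\phi|\ge\theta/2\}$. Since $H$ is a contraction, $\mu(B\cup B')\le5M\delta/\theta^2$. Each vertex of $B$ sends at least a fraction $\theta/2$ of its edges into $B'$. By (13),

$$\frac\theta2\,\mu(B)\le e(B,B')\le(15M/\theta^2+1)^2\eta\delta.$$

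Consequently,

$$\|H\phi\|_4^4\le\theta^2\|H\phi\|_2^2+\mu(B)\le\Big(\theta^2M+\frac{2\eta}\theta(15M/\theta^2+1)^2\Big)\delta.$$

Choose $\theta$ small, and then $\eta$ small. ∎

## Appendix B: Proof of Lemma 5

**Bounding the degree.** We follow the zig-zag construction [19]. For each ordered pair $(\omega,\omega')$, create $KD\,\mathsf P(\omega,\omega')$ disjoint edges with ends labeled $\omega$ and $\omega'$. They form a perfect matching on a set $\mathcal V_1$ of $2KD$ points. Let $\iota$ be its permutation matrix. A uniform oriented matching edge has labels of law $\mathsf P$.

Constant-degree expanders of every order can be constructed in polynomial time (see [20, Section 2]). After adding loops and taking a power, we may place on each label class a $d_0$-regular multigraph whose walk matrix is within $\gamma/4$ of the averaging matrix in operator norm. Here $d_0\le\gamma^{-O(1)}$ is the same for all classes.

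Let $B$ be the resulting block-diagonal walk matrix, and let $\Pi$ average over label classes. Then $\mathsf A=d_0^2B\iota B$ is a symmetric nonnegative integer matrix with row sums $d_1=d_0^2$, and

$$\|B\iota B-\Pi\iota\Pi\|\le\gamma/2. \tag{14}$$

Since $B$ preserves labels and the uniform distribution, the multigraph $\mathsf A$ satisfies (a).

**Removing loops and parallel edges.** For an odd prime $q$ and a nonzero $j\in\mathbb F_q$, join $v,v'\in\mathbb F_q^2$ when $(v_1-v_1')^2+(v_2-v_2')^2=j$. This graph is regular, of a degree $q'\in\{q-1,q+1\}$ that does not depend on $j$. Its other eigenvalues have absolute value at most $2\sqrt q$ [21].

Choose the least prime $q>\max(d_1,100/\gamma^2)$, and put $\mathcal V=\mathcal V_1\times\mathbb F_q^2$, with labels inherited from $\mathcal V_1$. Join $(x,v)$ and $(x',v')$ when

$$(v_1-v_1')^2+(v_2-v_2')^2\in\{1,\dots,\mathsf A_{xx'}\}.$$

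The graph is simple and regular of degree $d=d_1q'\le\gamma^{-O(1)}$, and it satisfies (a).

Let $\Pi_0$ average over $\mathbb F_q^2$. The walk matrix of the graph differs from $(B\iota B)\otimes\Pi_0$ by a block matrix whose $(x,x')$ block has norm at most $\frac{\mathsf A_{xx'}}{d_1}\cdot\frac{2\sqrt q}{q-1}$. The difference therefore has norm at most $2\sqrt q/(q-1)\le\gamma/2$. By (14), the walk matrix is within $\gamma$ of $(\Pi\iota\Pi)\otimes\Pi_0$. Evaluating both matrices on the indicators of $X$ and $Y$ gives (b). ∎
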